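# Optimal Preconditioning in a Subspace Takes $\widetilde\Theta(\sqrt{k\kappa^\star})$ Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many matrix-vector products are needed to find the best preconditioner for a positive definite matrix in a given $k$-dimensional subspace. Let $\kappa^\star$ be the smallest condition number that the subspace can achieve. We give an algorithm that, for every subspace, returns an element with condition number at most $(1+\varepsilon)\kappa^\star$ after $\widetilde O(\sqrt{k\kappa^\star})$ products. We also show that, in the worst case, any constant approximation factor requires $\Omega(\sqrt{k\kappa^\star})$ products. This determines the complexity up to logarithmic factors and improves the dependence on $k$ of general cutting plane methods quadratically. The algorithm combines a rounding of the subspace by random projection with a cutting plane method that stops after $\widetilde O(\sqrt k)$ cuts.

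## 1 Introduction

A preconditioner $P\in\mathbb S^n_{++}$ for a matrix $M\in\mathbb S^n_{++}$ is usually judged by the condition number
$$\kappa(M,P)=\lambda_{\max}(P^{-1}M)/\lambda_{\min}(P^{-1}M).$$
Given a $k$-dimensional subspace $\mathcal S$ of symmetric matrices, we consider the problem
$$\kappa^\star:=\min\ \kappa(M,P)\quad\text{subject to}\quad P\in\mathcal S,\ \ P\succ0, \tag{S}$$
when $M$ is available only through products $v\mapsto Mv$.

Problem (S) includes optimal diagonal scaling [17] and optimal preconditioning with a fixed sparsity pattern [7]. It can be written as a semi-definite program (SDP) [14, 17]. Gao, Qu, Udell and Ye [6] proposed the subspace formulation as a scalable way to combine heuristic preconditioners, first for diagonal bases and then for arbitrary ones. They solve it in the black-box model by cutting planes, with a bound of $\widetilde O(k^2)$ extremal eigenvalue computations. General cutting plane methods [12, 23] reduce this to $\widetilde O(k)$. Even if every eigenvalue computation is run with a near-optimal preconditioner, the resulting bound is $\widetilde O(k\sqrt{\kappa^\star})$ products.

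Better dependence on $k$ is known for other formulations. Jambulapati et al. [9] use $\widetilde O((\kappa^\star)^{1.5})$ products for the space of all diagonal matrices. They use $\widetilde O((\kappa^\star)^{2})$ products for *nonnegative* combinations of given positive semi-definite matrices, which generally form only part of the feasible set of (S). Geodesic methods [5] require a group of preconditioners. Amsel et al. [1] approximate a matrix from an arbitrary subspace with $\widetilde O(\sqrt k)$ products, but in the Frobenius norm, which does not control the condition number. Lower bounds of order $\sqrt k$ for matrix approximation [1] and $\sqrt\kappa$ for linear systems [3, 4] are known separately. These results leave the following question open:

<p align="center"><i>How many matrix-vector products does it take to find the <b>best preconditioner in a subspace</b>?</i></p>

### 1.1 Contributions

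We show that the answer is $\widetilde\Theta(\sqrt{k\kappa^\star})$. Optimizing $k$ parameters thus costs about as much as solving $\sqrt k$ linear systems with the optimal preconditioner already in hand.

1. *Subspace rounding.* With the equivalent of $\widetilde O(\sqrt k)$ linear solves, we find an ellipsoid around a solution on which linear functionals can be estimated uniformly from few samples (Theorem 3.1).

2. *Cutting planes.* Inside this ellipsoid, $\widetilde O(\sqrt k)$ cuts enforce $P\preceq M$ up to a polylogarithmic factor. Each cut costs $\widetilde O(1)$ solves on average (Theorem 4.1).

3. *An optimal algorithm.* For every subspace, we solve (S) to within a factor $1+\varepsilon$ with $\widetilde O(\sqrt{k\kappa^\star})$ products (Theorem 5.1). The initial condition number enters only through logarithms. To our knowledge, this is the first bound for (S) that is sublinear in $k$ for all subspaces.

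4. *A matching lower bound.* For some subspaces, every constant approximation factor requires $\Omega(\sqrt{k\kappa^\star})$ products (Theorem 6.1). In particular, the polylogarithmic dependence on the number of basis matrices in [9] cannot extend to signed combinations.

**Structure of the paper.** Section 2 fixes the model and prepares two tools. Section 3 rounds the subspace, and Section 4 develops the cutting plane method. Section 5 assembles the algorithm. Section 6 proves the lower bound. The appendix states the standard facts (F1)–(F8) that we use and proves two concentration lemmas.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\oplus$ for the direct sum. The letter $C$ denotes absolute constants that may change from line to line. Gaussian vectors are standard and independent.

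**Model.** The input consists of a basis of $\mathcal S$, an accuracy $\varepsilon\in(0,1)$, a failure probability $\nu\in(0,1/2)$, and a crude preconditioner $P_0\in\mathcal S$ with
$$P_0\preceq M\preceq\Lambda P_0$$
for a known $\Lambda$. We count products with $M$. Our remaining work consists of polynomially many linear algebra operations on known matrices and explicit SDPs of polynomial size. We assume that these are carried out exactly.

Let $\ell=C_0\log(n\Lambda/(\varepsilon\nu))$ for a large constant $C_0$. The notation $\widetilde O$ hides polynomials in $\ell$ and $1/\varepsilon$. An event holds *with high probability* if, given the past, it fails with probability at most $\operatorname{poly}(n,\ell,1/\varepsilon)e^{-\ell}$. We use $\operatorname{poly}(n,\ell,1/\varepsilon)$ such events, so all of them hold with probability at least $1-\nu$. In the proofs of the upper bound we assume that they do.

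The first tool is the matrix multiplicative weights method [2], in a form that needs no normalization.

**Lemma 2.1 (Multiplicative weights).** *Let $0<\delta\le1$, $0<\theta\le\rho$ and $T=\lceil\rho\ell/(\delta^2\theta)\rceil$. Let $G_0,G_1,\dots$ be symmetric matrices of order $n'\le2n$. There are matrices $R_t$, each an explicit polynomial of degree $O(\ell/\delta+\log T)$ in $\sum_{s<t}G_s$, with the following properties. If*
$$0\preceq G_s\preceq\rho I,\qquad\langle R_s^2,G_s\rangle\le\theta \tag{1}$$
*for all $s<t$, where $t\le T$, then $\|R_t\|_F\le1$. If (1) holds for all $s<T$, then $\frac1T\sum_{s<T}G_s\preceq(1+2\delta)\theta I$.*

*Proof.* Put $\eta=\delta/\rho$, $\alpha=(1+\delta)\eta\theta$, $\gamma=5\ell/\delta$ and $\zeta=\delta/(20T)$. Note that $\alpha T\le4\ell/\delta$. A Taylor polynomial $\phi$ of the stated degree satisfies $(1-\zeta)e^{x/2}\le\phi(x)\le e^{x/2}$ on $[0,\gamma]$. Define
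$$A_t=\eta\sum_{s<t}G_s,\qquad X_t=\frac{e^{-\alpha t}}{n'}\exp(A_t),\qquad R_t=\frac{e^{-\alpha t/2}}{\sqrt{n'}}\phi(A_t).$$

We show by induction that $\operatorname{tr}X_t\le1$, starting from $\operatorname{tr}X_0=1$. This bound implies
$$0\preceq A_t\preceq(\ell+\alpha t)I\preceq\gamma I,$$
and hence $(1-\zeta)^2X_t\preceq R_t^2\preceq X_t$. The Golden–Thompson inequality and (1) give
$$e^\alpha\operatorname{tr}X_{t+1}\le\operatorname{tr}X_t+\frac{e^\delta-1}{\delta}\cdot\frac{\eta\theta}{(1-\zeta)^2}\le\operatorname{tr}X_t+\alpha. \tag{2}$$
Since $1+\alpha\le e^\alpha$, the induction continues. Dividing $A_T\preceq(\ell+\alpha T)I$ by $\eta T$ proves the last claim. ∎

The second tool is the estimator behind Hutch++ [15]. Let $R$ be symmetric and let $c\ge\ell$ be an integer. Apply $R$ to $2c$ Gaussian vectors, and let $U$ be an orthonormal basis for the span of the results. By (F4), the *deflation* $R_\perp=R(I-UU^\top)$ satisfies, with high probability,
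$$\|R_\perp\|^2\le C\|R\|_F^2/c. \tag{3}$$
With fresh Gaussian vectors $g_i$, define the *sketch of $R^2$ of size $c$* by
$$\widehat Y=RUU^\top R+\frac1c\sum_{i=1}^cR_\perp g_ig_i^\top R_\perp^\top .$$
It costs $O(c)$ products with $R$ and is a sum of at most $3c$ known matrices $yy^\top$.

**Lemma 2.2 (Sketching).** *Each of the following holds with high probability, for matrices fixed before the sketch is drawn.*

*(a) Let $\ell\le x\le c^2$, and let $\mathcal N$ be a set of at most $e^x$ symmetric matrices of norm at most $\rho$. Then*
$$|\langle\widehat Y-R^2,G\rangle|\le C\rho\sqrt x\,\|R\|_F^2/c\quad\text{for all }G\in\mathcal N.$$

*(b) Let $G_1,\dots,G_k$ be symmetric with $\sum_lG_l^2\preceq I$. Then*
$$\Big|\Big\langle\widehat Y-R^2,\sum_lz_lG_l\Big\rangle\Big|\le C\sqrt\ell\,\|z\|\,\|R\|_F^2/c\quad\text{for all }z\in\mathbb R^k.$$

The proof is in Appendix B.

## 3 Rounding the subspace by random projection

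Solving (S) means finding $P\in\mathcal S$ with $P\preceq M\preceq\kappa P$. The first inequality is the harder one, and we treat it in this section and the next.

In both sections, $B$ is an unknown symmetric matrix with $\|B\|\le1$. It will later approximate $M^{-1/2}$, so a product with $B$ costs about one linear solve. We fix an unknown $P^\star\in\mathcal S$ with
$$0\preceq P^\star\preceq e^\ell I,\qquad BP^\star B\preceq I.$$
Once $Bu$ and $Bv$ have been computed, $u^\top BPBv$ is a known linear function of $P$. Thus $2b$ products provide $b^2$ linear measurements.

For an orthogonal projector $\Pi$, let $\mathcal A_\Pi(P)=\Pi BPB\Pi$. For a positive definite quadratic form $H$ on $\mathcal S$ with orthonormal basis $E_1,\dots,E_k$, define
$$\Phi(\Pi,H)=\sum_{l=1}^k\mathcal A_\Pi(E_l)^2 .$$
This matrix does not depend on the choice of orthonormal basis, and $\Phi(\Pi,H/2)=2\Phi(\Pi,H)$. Simultaneous diagonalization shows that $H'\ge H$ implies $\Phi(\Pi,H')\preceq\Phi(\Pi,H)$.

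We call $(\Pi,H)$ *admissible* if $\Phi(\Pi,H)\preceq I$. In that case, the Cauchy–Schwarz inequality gives
$$\|\mathcal A_\Pi(P)\|^2\le H(P)\qquad\text{for all }P\in\mathcal S. \tag{4}$$

We seek an admissible pair with $H(P^\star)=\widetilde O(k)$. This is a matrix version of Lewis's change of density [13, 20]; see also [19] for a related barrier for SDP. Here it must be computed from few products with $B$. The next lemma, proved in Appendix B, shows how to learn one quadratic form.

**Lemma 3.1 (Two-sided projection).** *Let $(\Pi,H)$ be admissible and $b\ge C\ell^2$. Suppose that $\|R_\perp\|_F\le1$ and $\|R_\perp\|^2=O(1/b)$. For Gaussian vectors $g_i,h_j$, put*
$$\Gamma(P)=\|R_\perp\mathcal A_\Pi(P)\|_F^2,\qquad\widehat\Gamma(P)=\frac1{b^2}\sum_{i,j=1}^b\big(g_i^\top R_\perp\mathcal A_\Pi(P)h_j\big)^2 .$$
*With high probability, $\widehat\Gamma(P^\star)\le C\ell^2$ and $\widehat\Gamma\ge\frac14\Gamma-C\ell^3b^{-2}H$ on all of $\mathcal S$.*

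We apply this lemma while repeatedly halving $H$, in the manner of the coarse-to-fine sparsifiers of [10].

**Theorem 3.1.** *Let $r=C\sqrt k\,\ell^{5/2}$ with $C\geq 6$ large enough. Using $\widetilde O(\sqrt k)$ products with $B$, we can compute a pair $(\Pi,H)$ with $\operatorname{rank}(I-\Pi)=\widetilde O(\sqrt k)$ that, with high probability, is admissible and satisfies $H(P^\star)\le r^2$.*

*Proof.* The pair $\Pi=I$, $H(P)=k\|P\|_F^2$ is admissible and has $H(P^\star)\le e^{O(\ell)}$. We describe a stage that preserves admissibility and replaces $H(P^\star)$ by at most $H(P^\star)/2+Ck\ell^5$. Running $O(\ell)$ stages then proves the theorem.

Fix the current pair and write $\mathcal A=\mathcal A_\Pi$. Let $\mu=C_1k\ell$ with $C_1$ large. Choose $b=O(\sqrt k\,\ell^2)$ so that Lemma 3.1 applies and its coefficient $C\ell^3b^{-2}$ is at most $1/\mu$. Run Lemma 2.1 with $(\rho,\theta,\delta)=(2\ell,\frac1{16},1)$, so that $T=O(\ell^2)$. Round $t$ has three steps.

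1. Compute a deflation $R_\perp=R_t\Pi_t$ of size $b$, where $\Pi_t=I-U_tU_t^\top$.
2. Form $\widehat\Gamma_t$ as in Lemma 3.1 and put $H_t=H+\mu\widehat\Gamma_t$. This form is known once we have the $2b$ vectors $B\Pi R_\perp^\top g_i$ and $B\Pi h_j$.
3. Draw $m=\lceil C\ell^2\rceil$ independent elements $\Delta_j\in\mathcal S$ with Gaussian coordinates in an $H_t$-orthonormal basis. Define the operator
$$G_t=\Pi_t\Big(\frac1m\sum_{j=1}^m\mathcal A(\Delta_j)^2\Big)\Pi_t .$$

We first verify (1). Since $\Phi(\Pi,H_t)\preceq I$, (F2) gives $\|\mathcal A(\Delta_j)\|^2\le2\ell$, so $0\preceq G_t\preceq2\ell I$. Let $\Gamma_t$ be the form that $\widehat\Gamma_t$ estimates. Lemma 3.1 gives $H_t\ge\mu\Gamma_t/4$, and hence $\mathbb E\,\Gamma_t(\Delta_j)\le4k/\mu$. By (F1),
$$\langle R_t^2,G_t\rangle=\frac1m\sum_j\Gamma_t(\Delta_j)\le\frac{C\ell k}{\mu}\le\frac1{16}.$$
Lemma 2.1 now yields $\frac1T\sum_tG_t\preceq\frac3{16}I$. In addition, Lemma A.1 with $v=1$ shows that in each round
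$$\frac1m\sum_j\mathcal A(\Delta_j)^2\succeq\frac12\Phi(\Pi,H_t)-\frac1{16}I. \tag{5}$$

Let $H'=H+\mu\sum_t\widehat\Gamma_t$. Let $\Pi'$ project onto the intersection of the ranges of $\Pi$ and all the $\Pi_t$. Then $H'\ge H_t$, $\Pi'\Pi_t=\Pi'$ and $\mathcal A_{\Pi'}(P)^2\preceq\Pi'\mathcal A(P)^2\Pi'$. Hence (5) gives, for every $t$,
$$\Phi(\Pi',H')\preceq\Pi'\Phi(\Pi,H_t)\Pi'\preceq\Pi'\big(2G_t+\tfrac18I\big)\Pi'.$$
Averaging over $t$ shows that $\Phi(\Pi',H')\preceq\frac12I$. So $(\Pi',H'/2)$ is admissible, and
$$H'(P^\star)/2\le H(P^\star)/2+C\mu T\ell^2\le H(P^\star)/2+Ck\ell^5.$$

A product with $G_t$ costs $4m$ products with $B$, so a product with $R_t$ costs $\widetilde O(1)$. The stage therefore uses $\widetilde O(b)$ products. It raises $\operatorname{rank}(I-\Pi)$ by at most $2bT$. ∎

## 4 A cutting plane approach to the constraint $P\preceq M$

By (4), multiplicative weights needs only $\widetilde O(\sqrt k)$ rounds inside the ellipsoid $H(P)\le r^2$. However, an accurate sketch of $R_t^2$ has size $\widetilde O(\sqrt k)$, so sketching afresh in every round would cost $\widetilde O(k)$ products. We avoid this by showing that $R_t$ moves slowly.

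**Lemma 4.1.** *In Lemma 2.1, let $\delta=1$ and suppose that (1) holds in all rounds before $t$. Then for $s<t$,*
$$\|R_t-R_s\|_F^2\le C\ell^2(t-s)/T.$$

*Proof.* We first show that, for symmetric $A$ and $0\preceq G\preceq\gamma I$,
$$\|e^{(A+G)/2}-e^{A/2}\|_F^2\le\frac\gamma4\big(\operatorname{tr}e^{A+G}-\operatorname{tr}e^A\big). \tag{6}$$
Let $R(x)=e^{(A+xG)/2}$, with eigenvalues $\sigma_i$. In its eigenbasis, $R'(x)_{ij}$ equals $G_{ij}/2$ times the logarithmic mean of $\sigma_i$ and $\sigma_j$. The square of this mean is at most $(\sigma_i^2+\sigma_j^2)/2$. Therefore
$$\|R'(x)\|_F^2\le\tfrac14\operatorname{tr}\big(R(x)^2G^2\big)\le\tfrac\gamma4\operatorname{tr}\big(R(x)^2G\big)=\tfrac\gamma4\,\tfrac{d}{dx}\operatorname{tr}e^{A+xG}.$$
Integrating over $[0,1]$ and applying the Cauchy–Schwarz inequality gives (6).

Now use the notation from the proof of Lemma 2.1, and put $u=\alpha(t-s)\le4\ell(t-s)/T$. If $u\ge1$, the lemma follows from $\|R_t-R_s\|_F\le2$.

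Suppose that $u<1$. Iterating (2) gives $e^u\operatorname{tr}X_t-\operatorname{tr}X_s\le e^u-1\le2u$. Apply (6) with $e^A=X_s$, $G=A_t-A_s$ and $\gamma=5\ell$ to obtain
$$\|e^{u/2}X_t^{1/2}-X_s^{1/2}\|_F^2\le C\ell u.$$
Removing the factor $e^{u/2}$ changes the norm by at most $u$. Replacing the square roots by $R_t$ and $R_s$ changes it by at most $2\zeta\le1/T$. The lemma follows. ∎

We sketch increments along a binary tree, an idea from dynamic trace estimation [25]. We apply it to the square roots $R_t$ of the weights, since these are what Lemma 4.1 controls.

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Define
$$D_0=R_0,\quad w_0=1,\qquad D_t=R_t-R_{t^-},\quad w_t=C\ell^2(t-t^-)/T,$$
where $C$ is the constant of Lemma 4.1.

> **Algorithm 1: Cutting planes from dyadic increments**
>
> **Input:** a convex set $\mathcal Z\subseteq\mathcal S\cap\mathbb S^n_+$, and $(\Pi,H,r)$ from Theorem 3.1.
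>
> **let** $\mathcal A=\mathcal A_\Pi$, and let $V$ be an orthonormal basis of $\ker\Pi$
>
> **let** $\mathcal Z_{-1}=\{P\in\mathcal Z: H(P)\le r^2,\ V^\top BPBV\preceq I\}$
>
> **for** $t=0,\dots,T-1$, with $(\rho,\theta,\delta)=(r,6\ell^2,1)$ in Lemma 2.1:
> - **compute** a sketch $\widehat Y_t$ of $D_t^2$ of size $c_t=\lceil\ell+C\sqrt\ell\,rw_t\rceil$
> - **let** $\mathcal Z_t=\{P\in\mathcal Z_{t-1}:\langle\widehat Y_t,\mathcal A(P)\rangle\le5\}$
> - **choose** any $P^{(t)}\in\mathcal Z_t$ and let $G_t=\mathcal A(P^{(t)})$
>
> **Output:** $\bar P=\frac1T\sum_tP^{(t)}$.

**Theorem 4.1.** *Suppose that $P^\star\in\mathcal Z$. Algorithm 1 uses $\widetilde O(\sqrt k)$ products with $B$. With high probability, it returns $\bar P\in\mathcal Z$ with $B\bar PB\preceq19\ell^2I$.*

*Proof.* We prove (1) by induction, assuming it in all rounds before $t$. Lemmas 2.1 and 4.1 give $\|D_s\|_F^2\le\min\{4,w_s\}$ for $s\le t$. Apply Lemma 2.2(b) to the matrices $\mathcal A(E_l)$, where the $E_l$ are $H$-orthonormal. The choice of $c_s$ gives
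$$|\langle\widehat Y_s-D_s^2,\mathcal A(P)\rangle|\le1\qquad\text{whenever }H(P)\le r^2,\ s\le t. \tag{7}$$

Since $\mathcal A(P^\star)\preceq I$, (7) shows that $P^\star$ satisfies every cut. Thus $\mathcal Z_t$ is nonempty. By (4), $0\preceq G_t\preceq rI$. The cuts and (7) give
$$\|G_t^{1/2}D_s\|_F^2=\langle D_s^2,G_t\rangle\le6\qquad(s\le t).$$
The matrix $R_t$ is the sum of the $D_s$ along the chain $t,t^-,\dots,0$, which has at most $\ell$ members. By the triangle inequality,
$$\langle R_t^2,G_t\rangle=\|G_t^{1/2}R_t\|_F^2\le6\ell^2.$$
This completes the induction.

Lemma 2.1 gives $\mathcal A(\bar P)\preceq18\ell^2I$. Since $\bar P\succeq0$ and $VV^\top+\Pi=I$,
$$\|B\bar PB\|=\|\bar P^{1/2}B(VV^\top+\Pi)B\bar P^{1/2}\|\le\|V^\top B\bar PBV\|+\|\mathcal A(\bar P)\|\le19\ell^2.$$

It remains to count products. Computing $BV$ takes $\widetilde O(\sqrt k)$. Because $\sum_{s<t}G_s=\mathcal A(\sum_{s<t}P^{(s)})$, a product with $D_t$ costs $\widetilde O(1)$. Writing cut $t$ explicitly therefore costs $\widetilde O(c_t)$. Finally, $\sum_{1\le t<T}(t-t^-)\le T\log_2(2T)$, so
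$$\sum_tc_t=\widetilde O(T+r)=\widetilde O(\sqrt k).\qquad∎$$

## 5 Preconditioner optimization via regularization

We now restore the constraint $M\preceq\kappa P$ and remove the factor $19\ell^2$. We treat the constraint as an upper bound on $P^{-1}$. Adding a small multiple of a warm start keeps $P^{-1}$ within a bounded factor of its target, so $\widetilde O(1)$ rounds of multiplicative weights suffice.

**Lemma 5.1 (Refinement).** *Let $\kappa^\star\le\kappa\le2\Lambda$ and $\varepsilon'=\varepsilon/10$. Suppose we know $P'\in\mathcal S$ with $P'\preceq M\preceq4\kappa P'$. Using $\widetilde O(\sqrt{k\kappa})$ products with $M$, we can find $P\in\mathcal S$ such that, with high probability, $P\preceq M\preceq(1+\varepsilon')\kappa P$.*

*Proof.* After a congruence, we may assume that $P'=I$. Put $\delta=\varepsilon'/20$. Take the polynomial $p$ from (F5), which satisfies $1-\delta\le xp(x)^2\le1$ on $[1,4\kappa]$. Define
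$$B=\frac{p(M)}{\sqrt{1+\delta}},\qquad B'=\frac{Mp(M)}{\sqrt\kappa},\qquad G(P)=BPB\ \oplus\ B'P^{-1}B'.$$
Then $\|B\|\le1$ and $\|B'\|\le2$. A product with either matrix costs $\widetilde O(\sqrt\kappa)$ products with $M$.

Choose $P^\circ\in\mathcal S$ with $P^\circ\preceq M\preceq\kappa P^\circ$, and let $P^\star=P^\circ+\delta I$. We have $P^\star\preceq(1+\delta)M$ and $(B')^2\preceq M/\kappa\preceq P^\star$. Hence $G(P^\star)\preceq I$. Moreover,
$$P^\star\in\mathcal K:=\{P\in\mathcal S:\delta I\preceq P\preceq5\kappa I\}.$$
On $\mathcal K$, the map $G$ is convex in the semi-definite order and $(4/\delta^2)$-Lipschitz in the spectral norm. Its second block has norm at most $4/\delta$.

Put $\rho=\max\{19\ell^2,4/\delta\}$ and
$$\mathcal G=\{G(P):P\in\mathcal K,\ \|G(P)\|\le\rho\}.$$
A volume argument in $\mathcal S$ shows that $\mathcal G$ contains a $(\delta/6)$-net of size at most $(C\kappa/\delta^3)^k\le e^{k\ell}$.

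Run Lemma 2.1 with parameters $(\rho,1+2\delta,\delta)$, so that $T=\widetilde O(1)$. In round $t$, compute a sketch $\widehat Y$ of $R_t^2$ of size $\lceil C\rho\sqrt{k\ell}/\delta\rceil$. By Lemma 2.2(a), its error is at most $\delta/2$ on the net and on the identity. In particular, $\operatorname{tr}\widehat Y\le2$. Passing from the net to $\mathcal G$ adds at most $(2+1)\delta/6$, so
$$|\langle\widehat Y-R_t^2,G\rangle|\le\delta\qquad\text{for all }G\in\mathcal G. \tag{8}$$

Consider the set
$$\mathcal Z=\{P\in\mathcal K:\langle\widehat Y,G(P)\rangle\le1+\delta\}.$$
It is known after applying $B\oplus B'$ to the vectors that define $\widehat Y$. Because $\widehat Y\succeq0$, it is convex and has an SDP representation by Schur complements. By (8), it contains $P^\star$.

Theorems 3.1 and 4.1 return $\bar P_t\in\mathcal Z$ with $B\bar P_tB\preceq19\ell^2I$. Thus $G_t:=G(\bar P_t)$ lies in $\mathcal G$, and (8) gives $\langle R_t^2,G_t\rangle\le1+2\delta$. This verifies (1).

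Let $\bar P$ be the average of the $\bar P_t$. Convexity and Lemma 2.1 give $G(\bar P)\preceq(1+2\delta)^2I$. It follows that
$$\frac{1-\delta}{(1+2\delta)^2}\cdot\frac M\kappa\preceq\bar P\preceq\frac{(1+2\delta)^2(1+\delta)}{1-\delta}\,M.$$
Dividing $\bar P$ by the constant on the right gives the required matrix. Each round uses $\widetilde O(\sqrt k)$ products with $B$ and $B'$. ∎

Warm starts come from a regularization path, as in [9]. This gives the main result.

**Theorem 5.1.** *For every $k$-dimensional subspace $\mathcal S$, there is an algorithm that, with probability at least $1-\nu$, returns a positive definite $P\in\mathcal S$ with $\kappa(M,P)\le(1+\varepsilon)\kappa^\star$ after at most*
$$\sqrt{k\kappa^\star}\cdot\operatorname{poly}\big(\log(n\Lambda/\nu),\,1/\varepsilon\big)$$
*products with $M$. The algorithm does not need to know $\kappa^\star$.*

*Proof.* First suppose that we are given $\kappa\in[\kappa^\star,2\Lambda]$. Put $J=\lceil\log_2\Lambda\rceil$ and
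$$M_j=M+2^{-j}\Lambda P_0\quad(0\le j\le J),\qquad M_{J+1}=M.$$
Then $M_{j+1}\preceq M_j\preceq2M_{j+1}$. If $P\preceq M\preceq\kappa P$ and $\tau\ge0$, then
$$P+\tau P_0\preceq M+\tau P_0\preceq\kappa(P+\tau P_0).$$
So the optimal value of (S) is at most $\kappa$ for every $M_j$.

We maintain $Q_j\in\mathcal S$ with $Q_j\preceq M_j\preceq2\kappa Q_j$, starting from $Q_0=\Lambda P_0$. The matrix $Q_j/2$ is a valid warm start for $M_{j+1}$, and Lemma 5.1 produces $Q_{j+1}$. The final output $P=Q_{J+1}$ satisfies $P\preceq M\preceq(1+\varepsilon')\kappa P$. This trial has a predetermined cost of $\widetilde O(\sqrt{k\kappa})$ products.

When $\kappa^\star$ is unknown, run trials with $\kappa=(1+\varepsilon')^i$ for $i=0,1,\dots$, abandoning a trial if one of its SDPs is infeasible. Test each output by applying (F6) to $P^{-1/2}MP^{-1/2}$ with $\zeta=\varepsilon'/(8\kappa)$. This costs $\widetilde O(\sqrt\kappa)$ products. Accept if both eigenvalue estimates lie in $[1,(1+\varepsilon')\kappa]$.

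If an output is accepted, its spectrum has width at most $2\kappa/(1-2\zeta)\le4\kappa$. Both estimates are then accurate to $\varepsilon'/2$, so
$$\kappa(M,P)\le\frac{1+3\varepsilon'/2}{1-\varepsilon'/2}\,\kappa.$$
The first trial with $\kappa\ge\kappa^\star$ is accepted if it is reached. Hence the search stops with $\kappa\le(1+\varepsilon')\kappa^\star$, which proves the accuracy claim. Summing the costs of the trials proves the bound on products. ∎

**Remark 1.** The proof also applies when $P$ is restricted to a closed convex cone in $\mathcal S$ that contains $P_0$ and has an SDP representation. It suffices to intersect $\mathcal K$ with the cone. For example, one can require diagonal dominance so that systems in $P$ are cheap to solve.

## 6 A matching lower bound

We construct instances in which a good preconditioner must carry information about a $d\times d$ Schur complement, where $d\approx\sqrt k$. We then show that few products reveal little about this matrix.

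Let $\mathcal W(N,a)$ denote the law of $GG^\top$, where $G$ is an $N\times(N+a)$ Gaussian matrix. Let $W\sim\mathcal W(N,a)$, and let $E$ consist of the first $d$ columns of $I_N$. Put
$$S=(E^\top W^{-1}E)^{-1}.$$
By (F7), $S\sim\mathcal W(d,a)$. For $X\succeq0$, we have $X\oplus0\preceq W$ if and only if $X\preceq S$.

**Lemma 6.1.** *Let $8\le a\le d\le t\le N/2$ be integers. Suppose that a deterministic algorithm makes $q\le N/2$ adaptive products with $W$. There are a matrix $\Sigma\succeq0$ determined by the answers, and a matrix $Z\sim\mathcal W(d,a)$ independent of the answers, such that*
$$S^{-1}\succeq\Sigma^{1/2}Z^{-1}\Sigma^{1/2},\qquad\mathbb E\|\Sigma-I\|_F^2\le4d\xi,\qquad\xi:=11\sqrt{\frac{dt^2q}{a^3N}}+\frac{2d}t.$$

*Proof.* We may assume that the queries are the orthonormal columns of a matrix $Q$. Complete them by $Q_\perp$, and define
$$K=Q(Q^\top WQ)^{-1}Q^\top,\qquad F=(I-KW)Q_\perp,\qquad\widetilde W=Q_\perp^\top(W-WKW)Q_\perp.$$
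The answers determine $K$ and $F$.

The matrix $\widetilde W$ has law $\mathcal W(N-q,a)$ and is independent of the answers. This is the observation of Braverman et al. [3]. For one query, it follows from rotation invariance and (F7). Each later query is equivalent to a query to the current Schur complement, so the claim follows by induction.

Block inversion gives
$$W^{-1}=K+F\widetilde W^{-1}F^\top,\qquad Q_\perp^\top F=I. \tag{9}$$
Both terms in the sum are positive semi-definite, so $\operatorname{tr}W^{-2}\ge\|K\|_F^2+\operatorname{tr}\widetilde W^{-2}$. By (F8),
$$\mathbb E\|K\|_F^2\le\frac{q(2N-q+a-1)}{a(a-1)(a-3)}\le\frac{6qN}{a^3}. \tag{10}$$

Next we bound $x:=\mathbb E\operatorname{tr}(E^\top KE)$. Let $\Pi$ project onto the eigenvectors for the $t$ smallest eigenvalues of $W$. Since $0\preceq K\preceq W^{-1}$,
$$\operatorname{tr}(E^\top KE)\le2\|K\|_F\|E^\top\Pi E\|_F+2\operatorname{tr}\big(E^\top(I-\Pi)W^{-1}E\big). \tag{11}$$
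The projector $\Pi$ is uniformly distributed. Thus $\mathbb E\,\Pi_{ii}^2\le3t^2/N^2$, and $\mathbb E\,\Pi_{ij}^2\le2t/N^2$ for $i\ne j$. This gives
$$\mathbb E\|E^\top\Pi E\|_F^2\le5dt^2/N^2.$$
By interlacing, $\operatorname{tr}((I-\Pi)W^{-1})\le\operatorname{tr}(W_1^{-1})$, where $W_1\sim\mathcal W(N-t,a+t)$ is a principal submatrix of $W$. By (F8), the latter trace has mean at most $N/t$. Rotation invariance then bounds the mean of the last term in (11) by $2d/t$. Combining these bounds with (10) and the Cauchy–Schwarz inequality gives $x\le\xi$.

Write $E^\top F=\Sigma^{1/2}U^\top$, where $U$ has $d$ orthonormal columns, and put $Z=(U^\top\widetilde W^{-1}U)^{-1}$. By (F7), $Z\sim\mathcal W(d,a)$ independently of the answers. Equation (9) becomes
$$S^{-1}=E^\top KE+\Sigma^{1/2}Z^{-1}\Sigma^{1/2}.$$
We now compare moments using (F8). Taking expected traces gives $\mathbb E\operatorname{tr}\Sigma=d-(a-1)x$. The inequality $\operatorname{tr}S^{-2}\ge\operatorname{tr}\big((\Sigma Z^{-1})^2\big)$ and Jensen's inequality give
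$$(a-1)d+d^2\ge(a-1)\,\mathbb E\operatorname{tr}\Sigma^2+(\mathbb E\operatorname{tr}\Sigma)^2.$$
Hence $\mathbb E\operatorname{tr}\Sigma^2\le d+2dx$, and
$$\mathbb E\|\Sigma-I\|_F^2\le2dx+2(a-1)x\le4d\xi.\qquad∎$$

**Theorem 6.1.** *For every $L\ge1$, there is $c_L>0$ such that the following holds whenever $k$ and $\kappa$ are sufficiently large in terms of $L$. There are an order $n=O(\sqrt{k\kappa})$, a subspace $\mathcal S$ of dimension at most $k$, and a positive definite $P_0\in\mathcal S$ with this property.*

*Suppose that, for every $M$ with $\kappa^\star\le\kappa$ and $P_0\preceq M\preceq\kappa^2P_0$, a randomized algorithm returns a positive definite $P\in\mathcal S$ with $\kappa(M,P)\le L\kappa$ with probability at least $1/2$. Then it makes at least $c_L\sqrt{k\kappa}$ products in the worst case.*

*Proof.* Fix an integer $m>320L$. Let $a$ be the largest integer for which $d=ma$ satisfies $d(d+1)/2+1\le k$. By (F8), Markov's inequality and Gaussian concentration, there is an absolute constant $C_1$ such that, for large $d$ and any $N\ge d$, the event
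$$\mathcal E:\qquad\frac{a^2}{C_1N}I\preceq W\preceq C_1NI,\qquad\|S\|\le9d,\qquad\operatorname{tr}S\ge d^2/2$$
has probability at least $0.95$.

Take $N=\lfloor a\sqrt{\kappa/2}/C_1\rfloor$ and $n=N+1$. Define
$$M=W\oplus[\kappa d^2/4],\qquad\mathcal S=\{X\oplus\tau I_{N-d}\oplus[\operatorname{tr}X]:X\in\mathbb S^d,\ \tau\in\mathbb R\},$$
and let $P_0=\frac{a^2}{C_1N}(I_N\oplus[d])$. A product with $M$ is equivalent to a product with $W$.

*The instance is valid on $\mathcal E$.* For large $\kappa$, we have $P_0\preceq M\preceq\kappa^2P_0$. Take $\tau=\lambda_{\min}(W)/2$ and $X=S/2+\tau I$. Then
$$W/\kappa\preceq\tau I\preceq X\oplus\tau I\preceq W,\qquad d^2/4\le\operatorname{tr}X\le9d^2\le\kappa d^2/4.$$
Hence $\kappa^\star\le\kappa$.

*A successful output must fit below $S$.* We may assume that the output is always positive definite. Let $X$ be its first block, and put $\bar X=X/\operatorname{tr}X$. Suppose that $\mathcal E$ holds and the algorithm succeeds. Rescale its output so that $P\preceq M\preceq L\kappa P$. Then $X\preceq S$ and $\operatorname{tr}X\ge d^2/(4L)$. Thus $\bar X\preceq4LS/d^2$, which gives
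$$\langle\bar X,S^{-1}\rangle\le4L/d,\qquad\|\bar X\|_F^2\le\|\bar X\|\le36L/d. \tag{12}$$

*Few products cannot achieve this.* Fix the algorithm's random choices, so that the answers determine $\bar X$. Suppose that it makes $q\le cN$ products, and apply Lemma 6.1 with $t=m'd$. Then
$$\xi\le11m^{3/2}m'\sqrt c+2/m'.$$
Choose the integer $m'$ and then $c\le1/2$, depending only on $L$, so that $2880L\xi\le1/4$. For large $\kappa$, we have $t\le N/2$ as the lemma requires.

By Markov's inequality, $\|\Sigma-I\|_F^2\le80d\xi$ with probability at least $0.95$. Together with (12), this implies
$$\langle\bar X,\Sigma\rangle\ge1-\sqrt{2880L\xi}\ge1/2.$$

Write $\Sigma^{1/2}\bar X\Sigma^{1/2}=\sum_iw_iu_iu_i^\top$ with orthonormal $u_i$ and $w_i\ge0$. Given the answers, each $\chi_i=1/(u_i^\top Z^{-1}u_i)$ has mean $a+1\le2a$, by (F7). So $\sum_iw_i\chi_i\le40a\sum_iw_i$ with probability at least $0.95$. If both events and (12) hold, then
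$$\frac{4L}d\ge\langle\bar X,S^{-1}\rangle\ge\sum_i\frac{w_i}{\chi_i}\ge\frac{(\sum_iw_i)^2}{\sum_iw_i\chi_i}\ge\frac{\langle\bar X,\Sigma\rangle}{40a}\ge\frac1{80a}.$$
This contradicts $d>320La$.

Success and $\mathcal E$ therefore occur together with probability at most $0.1$. The assumed guarantee makes this probability at least $0.475$. So the algorithm needs more than $cN\ge c_L\sqrt{k\kappa}$ products. ∎

**Remark 2.** On these instances, the logarithmic factors in Theorem 5.1 are polynomials in $\log(k\kappa)$, so the two theorems match up to such factors. The lower bound concerns returning an element of $\mathcal S$, as (S) requires. It is not a lower bound for solving a single linear system.

## 7 Conclusion

For every fixed approximation factor greater than one, the worst-case cost of optimal preconditioning in a $k$-dimensional subspace is $\widetilde\Theta(\sqrt{k\kappa^\star})$ matrix-vector products. Our analysis counts products in exact arithmetic. The logarithmic factors are large, and the auxiliary SDPs would need further work before the method is practical. The upper bound covers the diagonal subspaces of [6], but our hard subspaces are not diagonal. We leave open whether the dependence on $k$ can be reduced further in the diagonal case.

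# Appendix

## A Auxiliary results

**(F1) Quadratic forms [18].** For symmetric $N$ and Gaussian $g_1,\dots,g_c$, with probability at least $1-2e^{-x}$,
$$\Big|\frac1c\sum_ig_i^\top Ng_i-\operatorname{tr}N\Big|\le C\Big(\|N\|_F\sqrt{x/c}+\|N\|\,x/c\Big).$$
In particular, a nonnegative Gaussian quadratic form is at most $C\ell$ times its mean with high probability.

**(F2) Gaussian series [22].** Let $A_i\in\mathbb R^{d_1\times d_2}$, let $\xi_i$ be independent standard normal variables, and put $w=\max\{\|\sum_iA_iA_i^\top\|,\|\sum_iA_i^\top A_i\|\}$. Then
$$\Pr\Big\{\Big\|\sum_i\xi_iA_i\Big\|^2>2wx\Big\}\le(d_1+d_2)e^{-x}.$$

**(F3) Matrix Chernoff bound [22].** Let $Y_1,\dots,Y_b$ be independent matrices of order $d$ with $0\preceq Y_j\preceq\beta I$ and $\mathbb EY_j\succeq\frac78I$. Then $\frac1b\sum_jY_j\succeq\frac12I$ with probability at least $1-de^{-b/(C\beta)}$.

**(F4) Range finding [8, Corollary 10.9].** Let $c\ge4$, and let $U$ be an orthonormal basis for the images of $2c$ Gaussian vectors under $R$. Then $\|(I-UU^\top)R\|\le C\|R\|_F/\sqrt c$ with probability at least $1-Ce^{-c}$.

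**(F5) Inverse square root.** There is a polynomial $p$ of degree $O(\sqrt\kappa\log(2\kappa/\delta))$ with $1-\delta\le xp(x)^2\le1$ on $[1,4\kappa]$. This follows from [21, Theorem 8.2], applied to $x^{-1/2}$ on the Bernstein ellipse through $1/2$, and a rescaling.

**(F6) Lanczos method [11].** For a symmetric matrix of order $n$, $O(\ell/\sqrt\zeta)$ products from a random start give estimates of $\lambda_{\min}$ and $\lambda_{\max}$ that lie in $[\lambda_{\min},\lambda_{\max}]$. With high probability, both errors are at most $\zeta(\lambda_{\max}-\lambda_{\min})$.

**(F7) Wishart Schur complements [16, Theorems 3.2.10–3.2.11].** Let $W\sim\mathcal W(N,a)$. The Schur complement of its first diagonal entry has law $\mathcal W(N-1,a)$ and is independent of its first column. If a fixed matrix $U$ has $d$ orthonormal columns, then $(U^\top W^{-1}U)^{-1}\sim\mathcal W(d,a)$.

**(F8) Wishart moments [24; 8, Propositions 10.1–10.2].** Let $W\sim\mathcal W(N,a)$ with $a\ge4$ and $N\ge2$, and let $A$ be symmetric. Then
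$$\mathbb EW^{-1}=\frac I{a-1},\qquad\mathbb E\operatorname{tr}\big((AW^{-1})^2\big)=\frac{(a-1)\operatorname{tr}A^2+(\operatorname{tr}A)^2}{a(a-1)(a-3)}.$$
Moreover, $\mathbb E\|W\|^{1/2}\le\sqrt N+\sqrt{N+a}$ and $\mathbb E\|W^{-1}\|^{1/2}\le e\sqrt{N+a}/a$.

In the next lemma, $b$ and all dimensions are at most $\operatorname{poly}(n,\ell,1/\varepsilon)$.

**Lemma A.1.** *There is an absolute constant $C_2$ with the following property. Let $\Gamma=\sum_iA_i^\top A_i$, and suppose that $\sum_iA_iA_i^\top\preceq vI$ with $v>0$. Let $Z_1,\dots,Z_b$ be independent copies of the Gaussian series $\sum_i\xi_iA_i$, where $b\ge C_2\ell^2$. With high probability,*
$$\frac1b\sum_jZ_j^\top Z_j\succeq\frac12\Gamma-\frac{C_2\ell^2v}bI.$$

*Proof.* Put $w=b/(C_2\ell^2)\ge1$, $\sigma=v/w$ and $J=(\Gamma+\sigma I)^{-1/2}$. The series $Z_jJ$ has variance parameter at most $\max\{1,v/\sigma\}=w$. Define
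$$Y_j=JZ_j^\top Z_jJ\cdot\mathbf 1\{\|Z_jJ\|^2\le2w\ell\}+\sigma J^2.$$
Without the indicator, the mean of $Y_j$ would be $I$. Integrating the tail bound (F2) shows that the discarded part has mean of norm at most $\operatorname{poly}(n,\ell,1/\varepsilon)e^{-\ell}\le1/8$. Also,
$$\|Y_j\|\le3w\ell=3b/(C_2\ell).$$
For large $C_2$, (F3) gives $\frac1b\sum_jY_j\succeq\frac12I$ with high probability. Drop the indicators and multiply on both sides by $J^{-1}$. ∎

## B Proof of results in Sections 2 and 3

### B.1 Proof of Lemma 2.2

Condition on $U$ satisfying (3). Since $R^2=RUU^\top R+R_\perp R_\perp^\top$, every symmetric $G$ satisfies
$$\langle\widehat Y-R^2,G\rangle=\frac1c\sum_ig_i^\top Ng_i-\operatorname{tr}N,\qquad N=R_\perp^\top GR_\perp.$$

For (a), inequality (3) gives
$$\|N\|\le C\rho\|R\|_F^2/c,\qquad\|N\|_F\le C\rho\|R\|_F^2/\sqrt c.$$
Apply (F1) with parameter $2x$, use $x\le c^2$, and take a union bound over $\mathcal N$.

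For (b), let $N_l=R_\perp^\top G_lR_\perp$. Then
$$\sum_l\|N_l\|_F^2\le\|R_\perp\|^2\sum_l\|G_lR_\perp\|_F^2\le C\|R\|_F^4/c.$$
By (F1) and $c\ge\ell$, with high probability the error on each $G_l$ is at most $C\|N_l\|_F\sqrt{\ell/c}$. The Cauchy–Schwarz inequality completes the proof. ∎

### B.2 Proof of Lemma 3.1

Identify $\mathcal S$ with $\mathbb R^k$ through an $H$-orthonormal basis $E_l$. Write $\mathcal A=\mathcal A_\Pi$ and $\Phi=\Phi(\Pi,H)\preceq I$. We apply Lemma A.1 once on each side.

First take the linear maps $A_i:P\mapsto R_\perp\mathcal A(P)e_i$. The quadratic form of $\sum_iA_i^\top A_i$ is $\Gamma$, and
$$\sum_iA_iA_i^\top=R_\perp\Phi R_\perp^\top\preceq(C/b)I.$$
With $\Omega=b^{-1/2}[h_1,\dots,h_b]$, Lemma A.1 gives, for all $P\in\mathcal S$,
$$\Gamma'(P):=\|R_\perp\mathcal A(P)\Omega\|_F^2\ge\tfrac12\Gamma(P)-C\ell^2b^{-2}H(P).$$

Next take the maps $A_i:P\mapsto\Omega^\top\mathcal A(P)R_\perp^\top e_i$. Their quadratic form is $\Gamma'$, and
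$$\sum_iA_iA_i^\top=\Omega^\top\Psi\Omega,\qquad\Psi=\sum_l\mathcal A(E_l)R_\perp^\top R_\perp\mathcal A(E_l).$$
The matrix $\Psi$ does not depend on $\Omega$. It satisfies $\|\Psi\|\le C/b$ and $\operatorname{tr}\Psi=\operatorname{tr}(R_\perp\Phi R_\perp^\top)\le1$. The Gaussian series $\Psi^{1/2}\Omega$ therefore has variance parameter
$$\max\{\|\Psi\|,\operatorname{tr}\Psi/b\}\le C/b.$$
By (F2), $\|\Omega^\top\Psi\Omega\|\le C\ell/b$ with high probability. Conditioning on $\Omega$ and applying Lemma A.1 gives
$$\widehat\Gamma\ge\tfrac12\Gamma'-C\ell^3b^{-2}H\ge\tfrac14\Gamma-C\ell^3b^{-2}H.$$

Finally, $\Gamma(P^\star)\le1$. Applying (F1) to the $h_j$ and then to the $g_i$ gives $\Gamma'(P^\star)\le C\ell$ and $\widehat\Gamma(P^\star)\le C\ell^2$. ∎
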